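\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}[section]
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\kl}{kl}

\begin{document}
\title{The access cost of partial node repair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In partial node repair, a node of an $(n,k)$ MDS array code loses an arbitrary set of $\gamma l$ of its $l$ symbols and restores them using $d$ helper nodes. The cutset bound for this task is $\gamma l/s$ symbols per helper, where $s=d-k+1$. Patra and Barg gave a procedure in which a helper contributes $\min\{\gamma l,l/s\}$ symbols, and raised the question of optimal codes. We show that the download can be reduced to the cutset bound, but that the number of symbols {\em read} in general cannot.

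For $s\ge2$ and $\gamma\le1/2$, an MDS code in which every helper reads only $\gamma l/s$ symbols has $k<s/\gamma+2s\ln(4s)+3$. This holds for every node size and without linearity. Such codes exist over large fields whenever $n\le s/\gamma$. For longer codes we find the asymptotically optimal access, assuming that the positions read do not depend on which symbols were erased. If $\gamma\to0$ and $\gamma d/s\to\infty$, the least possible load of the busiest helper is $(1+o(1))(\gamma l/s)\ln(1/\gamma)$. It is attained by linear codes with large node size over large fields, and for $d=n-1$ these codes also have asymptotically optimal download.
\end{abstract}

\section{Introduction}

Consider a storage system that keeps a file of $kl$ symbols of a finite field $F$ on $n$ nodes, each holding $l$ symbols. Damage to a node need not destroy all of its contents, and the symbols that survive can take part in the recovery. We therefore ask for the following two properties:
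\begin{itemize}
\item ({\em Data retrieval}) Any $k$ nodes determine the file, so the code is maximum distance separable (MDS).
\item ({\em Partial repair}) Any $e=\gamma l$ erased symbols of one node can be restored exactly from its other symbols and the data supplied by any $d$ helper nodes, where $k\le d\le n-1$.
\end{itemize}
Throughout, $s=d-k+1$. By the cutset bound of \cite{Dimakis10}, adapted to partial failures in \cite{Gerami2017}, some helper has to send at least
\begin{equation}\label{eq:cutset}
\gamma l/s
\end{equation}
symbols. The same bound applies to the {\em access}, by which we mean the largest number of symbols that a helper reads from its storage.

For $\gamma=1$ the bound is tight for both quantities: minimum storage regenerating (MSR) codes with optimal access exist for all $n,k,d$ \cite{Ye2017,Li2023}. The lower bounds for these codes \cite{Tamo2014,Balaji2017} force $l$ to be large, but once $l$ is large they place no limit on the length.

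The case $\gamma<1$ has received much less attention. Functional repair of partial failures over a broadcast channel is studied in \cite{Mital2021}. The work closest to ours is that of Patra and Barg \cite[Sec.~VII]{Patra2022}, who treat exact partial repair for codes on graphs. They start from a linear code designed for full repair and forward only the linear combinations that belong to the erased coordinates. For an MSR code, a helper then contributes $\min\{\gamma l,l/s\}$ symbols, which exceeds \eqref{eq:cutset} by a factor of up to $s$. These symbols are computed from the $l/s$ symbols that the helper would supply for a full repair. Patra and Barg name the construction of MSR codes for partial repair as an open problem, and our purpose is to find out how far their procedure can be improved.

A related setting is rack-aware storage \cite{Chen2019}, since a rack with one failed node may be viewed as a partially erased node. There, however, only a few disjoint erasure patterns occur, and for such patterns it is enough to encode each part of the node with its own optimal-access code. The obstructions found below arise because every pattern must be handled.

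In Sec.~\ref{sec:bw} we observe that a change of basis in a known code attains \eqref{eq:cutset} for the download. The rest of the paper is about access. In Sec.~\ref{sec:short} we prove that, for $s\ge2$ and $\gamma\le1/2$, access \eqref{eq:cutset} forces $k\le s/\gamma+O(s\ln s)$, whatever the node size. In Sec.~\ref{sec:obl} we bound the access of {\em oblivious} schemes, in which the positions read do not depend on the erasure pattern. In Sec.~\ref{sec:codes} we construct codes that match both bounds asymptotically.

Our main result (Theorem~\ref{thm:main}, with Corollary~\ref{cor:short}) is simplest to state for $d=n-1$. If $\gamma n/s\le1$, oblivious schemes attain \eqref{eq:cutset}. If $\gamma\to0$ and $\gamma n/s\to\nu\in(1,\infty]$, their least possible access is
\begin{equation}\label{eq:psi}
(1+o(1))\,\psi(\nu)\,\frac{\gamma l}{s}\ln\frac1\gamma,\qquad\text{where }\ 
\psi(\nu)=\Big(\nu\ln\frac{\nu}{\nu-1}\Big)^{-1},\quad \psi(\infty)=1.
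\end{equation}
The function $\psi$ is continuous on $(1,\infty]$ and takes values in $(0,1]$. Thus reading as for a full repair costs $1/\gamma$ times the cutset bound, and for long codes oblivious schemes can lower this factor to about $\ln(1/\gamma)$ and no further. We are not aware of earlier bounds on the access of partial repair beyond \eqref{eq:cutset}. The lower bounds do not assume linearity. The codes of Sec.~\ref{sec:codes} are linear but not explicit, and they use large fields and, for $\nu>1$, large node size.

\section{Bandwidth of Partial Repair}\label{sec:bw}

Let $F=\mathbb F_q$. An $(n,k,l)$ MDS code is a set of $q^{kl}$ words $(C_1,\dots,C_n)\in(F^l)^n$, each determined by any $k$ of its nodes $C_j$. We write $C_{j,T}$ for the symbols of node $j$ in the positions $T\subset[l]$. The codeword is chosen uniformly, and entropy is measured in symbols of $F$. Then {\em the $kl$ symbols on any $k$ nodes are independent and uniform}. We denote the damaged node by $f$, its erased positions by $I$, where $|I|=e=\gamma l\ge1$, and the helper set by $D$. Fewer than $e$ erasures are handled by enlarging $I$.

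We use the following standard form of the cutset bound.

\begin{lemma}\label{lem:cut}
Let $E\subset D$, $|E|\ge s$, and let $R$ be a function of the contents of $E$. If $R$, the nodes of $D\setminus E$, and $C_{f,[l]\setminus I}$ together determine $C_{f,I}$, then $H(R)\ge e$.
\end{lemma}
\begin{proof}
The set $(D\setminus E)\cup\{f\}$ has at most $k$ nodes. Hence $C_{f,I}$ has entropy $e$ given all the other symbols on these nodes.
\end{proof}

In the graph model of \cite{Patra2021,Patra2022}, the repair data moves toward $f$ along a tree on $D\cup\{f\}$ rooted at $f$. Let $D^*(v)$ consist of the helper $v$ and its descendants. For an MSR code, the procedure of \cite[Sec.~VII]{Patra2022} transmits $\sum_{v\in D}\min\{e,|D^*(v)|\,l/s\}$ symbols in total.

\begin{proposition}\label{prop:bw}
Let $s\ge2$, $l=s^n$ and $q\ge l$. There is a linear $(n,k,l)$ MDS code which, for every $e\le l$ divisible by $s$, restores any $e$ erasures in a node using $e/s$ symbols from each of any $d$ helpers. On a tree, the total number of symbols transmitted is
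\begin{equation}\label{eq:tree}
\sum_{v\in D}\min\{e,|D^*(v)|\,e/s\}.
\end{equation}
This is optimal among procedures whose messages are functions of $e/s$ symbols contributed by each helper.
\end{proposition}
\begin{proof}
We start from the diagonal code of Ye and Barg \cite{Ye2017}. Its positions are the points $x\in[s]^n$, and its parity checks are
\[
\sum_{j=1}^n\lambda_{j,x_j}^{\,i}\,c_{j,x}=0,\qquad 0\le i<n-k,\quad x\in[s]^n,
\]
where the $sn$ elements $\lambda_{j,b}\in F$ are distinct. This code is MDS. An {\em $f$-line} is a set of $s$ points that differ only in coordinate $f$. Adding the checks over an $f$-line $\ell$ gives a Vandermonde system in the $s$ symbols $c_{f,x}$, $x\in\ell$, and the $n-1$ sums $\sum_{x\in\ell}c_{j,x}$, $j\ne f$. If $d$ of the sums are known, then $n-k$ unknowns remain and can be found.

Now list the coordinates of $c_f$ one $f$-line after another, and let node $f$ store $C_f=V^{-1}c_f$. Here $V=(\zeta_y^{\,i-1})_{i,y\in[l]}$ with distinct $\zeta_y\in F$. Repairing the first $e/s$ lines yields the first $e$ coordinates of $VC_f$. Any $e$ columns of the first $e$ rows of $V$ are independent, so these coordinates and the surviving symbols determine $C_{f,I}$.

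Up to a term known at $f$, the vector $C_{f,I}$ is a sum of vectors in $F^e$, one computed from each helper's contribution. As in \cite{Patra2021}, vertex $v$ forwards either the contributions of $D^*(v)$ or the corresponding partial sum, whichever is shorter. This gives \eqref{eq:tree}. For optimality, apply Lemma~\ref{lem:cut} to $D^*(v)$ and the message sent by $v$. If $|D^*(v)|<s$, first adjoin $s-|D^*(v)|$ other helpers and their contributions.
\end{proof}

\begin{example}{\rm
Let $n=7$, $k=4$, $d=6$, $\gamma=1/3$, and take the complete binary tree of depth two. The procedure of \cite{Patra2022} transmits $6e$ symbols, whereas \eqref{eq:tree} equals $4\cdot e/3+2e=10e/3$.}
\end{example}

The change of basis is dense, so a helper may have to read its entire contents in order to send $e/s$ symbols. We next show that some loss of this kind is unavoidable.

\section{Bounds on the Access}\label{sec:bounds}

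A {\em repair scheme with access $a$} assigns to every $f,D,I$ sets $T_h\subset[l]$, $h\in D$, of size at most $a$, such that $C_{f,[l]\setminus I}$ and $(C_{h,T_h})_{h\in D}$ determine $C_{f,I}$. The scheme is {\em oblivious} if the sets $T_h$ do not depend on $I$; what the helpers compute and send may still depend on $I$. We call $\kappa=as/e$ the {\em overhead} of the scheme. Lemma~\ref{lem:cut} gives $\kappa\ge1$.

In the proofs of this section we keep only $d+1=k+s$ nodes of the code. Each node is then repaired from all the others.

\subsection{Codes with optimal access are short}\label{sec:short}

Here the scheme need not be oblivious. Suppose that its access is $\beta=e/s$; we may assume that every $T_h$ has exactly $\beta$ elements. Select at most $k-1$ nodes, and fix one erasure pattern $I_f$ for each selected node $f$. Let $T_j(f)$ be the set read at node $j$ in order to repair $I_f$. For a set $A$ of selected nodes and $j\notin A$, put
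\[
U_j(A)=\bigcup_{f\in A}T_j(f).
\]

\begin{lemma}\label{lem:union}
{\rm(1)} The number $u(A)=|U_j(A)|$ does not depend on $j\notin A$.

{\rm(2)} For a selected node $f\notin A$,
\[
u(A\cup\{f\})\ge u(A)+\tfrac1s\,|I_f\setminus U_f(A)|.
\]
\end{lemma}
\begin{proof}
Consider the repair of a selected node $g$ and a set $J$ of $s$ helpers. Let $Y$ be the $e$ symbols read in $J$. Let $Z$ consist of the symbols read at the other helpers and the surviving symbols of $g$. The vector $X=C_{g,I_g}$ is a function of $(Y,Z)$, and $H(X|Z)=e$ because $X$ and $Z$ lie on $k$ nodes. Therefore
\[
H(Y|X,Z)=H(Y|Z)-H(X|Z)\le0.
\]
Applying this to every $g\in A$, we obtain the following statement for each $s$-set $J$ disjoint from $A$:
\begin{equation}\label{eq:det}
(C_{j,U_j(A)})_{j\in J}\ \text{ is a function of }\ (C_g)_{g\in A}\ \text{ and }\ (C_{h,U_h(A)})_{h\notin J\cup A}.
\end{equation}

(1) Let $j,j'\notin A$ be distinct. Since $|A|\le k-1$, we can choose $J\ni j$ disjoint from $A\cup\{j'\}$. By \eqref{eq:det}, $C_{j,U_j(A)}$ is determined by $C_{j',U_{j'}(A)}$ and the $k-1$ nodes outside $J\cup\{j'\}$. It is independent of those $k-1$ nodes, so $|U_j(A)|\le|U_{j'}(A)|$. Equality follows by symmetry.

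(2) Choose $J$ disjoint from $A\cup\{f\}$. Let $X'$ be the symbols of node $f$ in the positions $I_f\setminus U_f(A)$, and let $Z'$ be all the other symbols on the $k$ nodes outside $J$. By \eqref{eq:det}, $Z'$ determines $C_{j,U_j(A)}$ for all $j\in J$. If we also learn the symbols in the positions $T_j(f)\setminus U_j(A)$, $j\in J$, then we can repair $f$. Hence, by (1),
\[
|I_f\setminus U_f(A)|=H(X'|Z')\le s\big(u(A\cup\{f\})-u(A)\big).\qedhere
\]
\end{proof}

By part (2), choosing the erasure pattern lets us keep the reads of one node away from those of other nodes, and so cover the complement of a given set of reads. Taking the complement twice, we reproduce the reads of a node by means of other nodes. This turns out to be incompatible with the repair of that node.

\begin{theorem}\label{thm:short}
Let $s\ge2$ and $\gamma\le1/2$. If an $(n,k,l)$ MDS code has a repair scheme for $\gamma l$ erasures with access $\gamma l/s$, then
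\[
k<\frac s\gamma+2s\ln(4s)+3.
\]
\end{theorem}
\begin{proof}
Suppose that the inequality fails. Call disjoint sets $A,A'$ of selected nodes {\em separated} if $u(A\cup A')=u(A)+u(A')$. By Lemma~\ref{lem:union}(1), this means that $U_j(A)\cap U_j(A')=\emptyset$ for one, and hence for every, $j\notin A\cup A'$. Subsets of separated sets are separated. By Lemma~\ref{lem:union}(2), if $I_f\cap U_f(A)=\emptyset$, then $A$ and $\{f\}$ are separated.

Given $A$ with $l-u(A)\ge e$, we build a set $A'$ of new nodes by the following {\em covering procedure}. Start with $A'=\emptyset$. At each step take a new node $f$, choose $I_f\subset[l]\setminus U_f(A)$ with as many positions as possible outside $U_f(A\cup A')$, and add $f$ to $A'$. The sets $A$ and $A'$ remain separated. By Lemma~\ref{lem:union}(2), each step lowers the deficit $z=l-u(A\cup A')$ by at least $\min\{z,e\}/s$. Thus $z\le e$ after $\lceil(l-u(A)-e)/\beta\rceil$ steps. After $\lceil s\ln(4s)\rceil$ further steps we have $z\le\beta/4$, and we stop.

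We now select three disjoint sets of nodes.
\begin{itemize}
\item The set $A_0$ has $s$ nodes. The pattern of each avoids the positions read for the previous ones, which is possible because $2e\le l$. Then $u(A_0)=e$. Let $h$ be the last node, and put $A_0'=A_0\setminus\{h\}$. We have $u(A_0')=e-\beta$ and $I_h\cap U_h(A_0')=\emptyset$.
\item The set $A_1$ is obtained by applying the procedure to $A_0$. Then $e\le l-u(A_1)\le e+\beta/4$.
\item The set $A_2$ is obtained by applying the procedure to $A_1$. Then $l-u(A_1\cup A_2)\le\beta/4$.
\end{itemize}
The number of nodes selected is at most
\[
s+\Big(\frac s\gamma-2s+s\ln(4s)+2\Big)+\big(s\ln(4s)+2\big)\le k-1,
\]
so Lemma~\ref{lem:union} applies throughout.

At node $h$, both $U_h(A_2)$ and $U_h(A_0')$ avoid $U_h(A_1)$. Since $I_h$ avoids $U_h(A_0')$, it follows that
\[
|I_h\cap U_h(A_2)|\le l-u(A_1)-u(A_0')\le 5\beta/4.
\]
Lemma~\ref{lem:union}(2) now gives
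\[
u(A_2\cup\{h\})-u(A_2)\ge\beta-\frac{5\beta}{4s}\ge\frac{3\beta}8.
\]
On the other hand, at a node $j$ that was not selected, $T_j(h)$ avoids $U_j(A_1)$. Hence
\[
u(A_2\cup\{h\})-u(A_2)=|T_j(h)\setminus U_j(A_2)|\le l-u(A_1\cup A_2)\le\beta/4,
\]
a contradiction.
\end{proof}

\begin{example}{\rm
Let $d=k+1$. For every $k$ there are MDS codes that restore a whole node by reading half of each helper. For $k\ge16$, no MDS code can restore an arbitrary half of a node by reading a quarter of each helper.}
\end{example}

\subsection{Lower bound for oblivious schemes}\label{sec:obl}

The next proof orders the nodes at random, a device used for locally recoverable codes in \cite{Tamo2016}. In our setting it has to be combined with a variance estimate.

\begin{theorem}\label{thm:lower}
Suppose that an $(n,k,l)$ MDS code has an oblivious repair scheme for $\gamma l$ erasures with access $a=\theta l$. Then for every $\mu$ with $2\gamma\le\mu\le1$,
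\begin{equation}\label{eq:lower}
\big(1-\mu^{1/(\theta d)}\big)\Big(1-\frac{8\theta}{\mu}\Big)\le\frac{s}{\gamma(d+1)}.
\end{equation}
\end{theorem}
\begin{proof}
Give the $d+1$ nodes independent times $\tau_j$, uniform on $[0,1]$. Let $Z_j$ be the set of positions of node $j$ that are not read in the repair of any earlier node. At every node $j$, erase $\min\{e,|Z_j|\}$ positions of $Z_j$.

All these erasures can be corrected in the order of the times. Indeed, when the turn of node $f$ comes, the earlier nodes have been restored, and the positions that $f$ reads at the later nodes were not erased. So at least $kl$ of the $(k+s)l$ symbols were left intact. This gives $\sum_j\min\{e,|Z_j|\}\le sl$, and therefore
\begin{equation}\label{eq:sum}
\sum_j\Pr(|Z_j|\ge e)\le s/\gamma.
\end{equation}

Fix $j$, condition on $\tau_j$, and put $y=1-\tau_j$. Let $c_x$ be the number of nodes whose repair reads position $x$ of node $j$, and let $c_{xx'}$ be the number that read both $x$ and $x'$. The bound on the access implies that
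\[
\sum_xc_x\le da,\qquad\sum_{x'}c_{xx'}\le c_xa.
\]
By convexity, $M:=\EE|Z_j|=\sum_xy^{c_x}\ge ly^{\theta d}$.

If $1\le c_x\le c_{x'}$, the indicators of $x\in Z_j$ and $x'\in Z_j$ have covariance
\[
y^{c_x}\big(y^{c_{x'}-c_{xx'}}-y^{c_{x'}}\big)\le y^{c_x}\frac{c_{xx'}}{c_{x'}}\le y^{c_x}\frac{c_{xx'}}{c_x}.
\]
The first inequality holds because the function $w\mapsto y^{c_{x'}-w}-y^{c_{x'}}$ is convex, vanishes at $0$, and is at most $1$ at $w=c_{x'}$. Positions with $c_x=0$ contribute nothing to the variance. Summing over all pairs, we get $\operatorname{Var}|Z_j|\le2aM$.

If $y^{\theta d}\ge\mu$, then $M\ge\mu l\ge2e$, and Chebyshev's inequality gives
\[
\Pr(|Z_j|<e\mid\tau_j)\le 8a/M\le8\theta/\mu.
\]
The event $y^{\theta d}\ge\mu$ has probability $1-\mu^{1/(\theta d)}$. Substituting into \eqref{eq:sum} proves \eqref{eq:lower}.
\end{proof}

\begin{corollary}\label{cor:lower}
If $\gamma\to0$ and $\gamma d/s\to\nu\in(1,\infty]$, then every oblivious scheme has overhead $\kappa\ge(1-o(1))\psi(\nu)\ln(1/\gamma)$.
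\end{corollary}
\begin{proof}
Put $L=\ln(1/\gamma)$ and $\nu_1=\gamma(d+1)/s$, so that $\nu_1\to\nu$. As $\psi\le1$, we may assume that $\kappa\le L$. Then $\theta=\kappa\gamma/s\le\gamma L$ and $\theta d\le\kappa\nu_1$. Take $\mu=\gamma L^2$ in \eqref{eq:lower}. With $\nu_2=(1-8/L)\nu_1$, we obtain
\[
1-\exp\Big(-\frac{L-2\ln L}{\kappa\nu_1}\Big)\le\frac1{\nu_2}.
\]
Since $\nu_2\to\nu>1$, this eventually rearranges to $\kappa\ge(1-8/L)(L-2\ln L)\psi(\nu_2)$.
\end{proof}

\section{Codes with Low Access}\label{sec:codes}

\subsection{A family of parity checks}

As in the piggybacking framework \cite{Rashmi2017}, we add extra terms to the checks of a stack of scalar codes. Our checks are identities between polynomials, and each damaged node evaluates them at a point of its own. By placing the zeros of the coefficients, we let a symbol take part in the repair of its own node while hiding it from most of the other repairs.

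Fix an integer $t\ge1$, a finite set $\Omega$, and sets $Q_\omega\subset B_\omega\subset[n]$ for $\omega\in\Omega$. Let $l=t|\Omega|$. The positions of a node are the pairs $x=(\omega,r)\in\Omega\times[t]$. For such a pair we write $B_x=B_\omega$; this will be the set of nodes whose repair reads position $x$. Put
\[
C_{j,\omega}(z)=\sum_{r=1}^tC_{j,(\omega,r)}z^{r-1},
\]
and choose distinct points $\xi_1,\dots,\xi_n\in F$. The code is defined by the identities
\begin{equation}\label{eq:checks}
\sum_{j=1}^nb_{ij}C_{j,\omega}(z)+\sum_{j\in Q_\omega}\sum_xg^{i,\omega}_{j,x}(z)\,C_{j,x}=0,\qquad i\in[n-k],\ \omega\in\Omega.
\end{equation}
Here $b_{ij}\in F$, and the $g^{i,\omega}_{j,x}$ are polynomials of degree less than $t$. They are zero for $i>s$, and they satisfy
\begin{equation}\label{eq:zeros}
g^{i,\omega}_{j,x}(\xi_h)=0\quad\text{for all }h\in Q_\omega\setminus(B_x\cup\{j\}).
\end{equation}
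Thus \eqref{eq:checks} amounts to $(n-k)l$ scalar equations, and the admissible coefficients $(b,g)$ form a linear space. For a node $f$ and a set of positions $I$, define
\[
\Gamma_f(I)=\big\{\omega:\ f\in Q_\omega\ \text{ and }\ |Q_\omega\setminus(B_x\cup\{f\})|<t\ \text{ for some }x\in I\big\}.
\]

\begin{proposition}\label{prop:code}
Suppose that
\begin{equation}\label{eq:hall}
s\,|\Gamma_f(I)|\ge|I|\quad\text{for all $f$ and all $I$ with }|I|\le e.
\end{equation}
Over every sufficiently large field, the coefficients can be chosen so that \eqref{eq:checks} defines an MDS code with an oblivious repair scheme for $e$ erasures. In this scheme each helper of $f$ reads the positions $T(f)=\{x:f\in B_x\}$. If $d=n-1$, then helper $j$ needs to send at most
\begin{equation}\label{eq:download}
|\{\omega:f\in Q_\omega\}|+s\,|\{\omega:f,j\in Q_\omega\}|
\end{equation}
symbols.
\end{proposition}
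\begin{proof}
Each requirement will follow from the nonvanishing of a determinant whose entries are linear in $(b,g)$. The number and the orders of these determinants are bounded in terms of $n$ and $l$. If none of them vanishes identically, then over a large enough field their product is nonzero at some point. It therefore suffices to meet the requirements one at a time. In the choices below, all coefficients that are not mentioned are zero.

{\em MDS property.} The columns of the parity-check matrix that belong to any $n-k$ nodes $j_1,\dots,j_{n-k}$ must be independent. Setting $b_{i,j_i}=1$ for all $i$ turns them into a permutation matrix.

{\em Repair.} Fix $f,D,I$, and let $j_1,\dots,j_{n-1-d}$ be the nodes outside $D\cup\{f\}$. We use two groups of equations:
\begin{itemize}
\item the identities \eqref{eq:checks} with $i\le s$ and $f\in Q_\omega$, evaluated at $z=\xi_f$;
\item the identities \eqref{eq:checks} with $i>s$ and $f\in B_\omega$.
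\end{itemize}
By \eqref{eq:zeros} and the inclusion $Q_\omega\subset B_\omega$, at a node $j\ne f$ these equations involve only the positions $T(f)$. Their unknowns are thus $C_{f,I}$ and the symbols $C_{j_i,T(f)}$. We need a nonzero maximal minor in the columns of these unknowns.

By \eqref{eq:hall} and Hall's theorem, there is an injection $x\mapsto(i(x),\omega(x))$ from $I$ to $[s]\times\Omega$ such that $\omega(x)\in\Gamma_f(\{x\})$. For $x\in I$, set
\[
g^{i(x),\omega(x)}_{f,x}(z)=\prod_{h\in Q_{\omega(x)}\setminus(B_x\cup\{f\})}(z-\xi_h).
\]
This polynomial is admissible and does not vanish at $\xi_f$. Also set $b_{s+i,j_i}=1$ for $1\le i\le n-1-d=n-k-s$. Now every unknown occurs alone in one of the equations, which gives the required minor.

If $d=n-1$, only the first group of equations is present. For a given $\omega$, helper $j$ sends $C_{j,\omega}(\xi_f)$ if $j\notin Q_\omega$. Otherwise it sends its total contribution to each of the $s$ equations. This proves \eqref{eq:download}.
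\end{proof}

\begin{corollary}\label{cor:short}
Let $s$ divide $e=\gamma l$, and let $n\le s/\gamma$. Over every sufficiently large field there is a linear $(n,k,l)$ MDS code that has an oblivious repair scheme with access $\gamma l/s$.
\end{corollary}
\begin{proof}
Take $t=1$ and $|\Omega|=l\ge ne/s$. For each $f$, put $Q_\omega=B_\omega=\{f\}$ for $e/s$ indices $\omega$. For the remaining indices let both sets be empty. Then $|\Gamma_f(I)|=e/s$ for every nonempty $I$.
\end{proof}

Hence, for $d=n-1$ and fixed $s\ge2$, the greatest length of a code with optimal access is $s/\gamma+O(1)$ as $\gamma\to0$ through rational values. This is true whether or not the scheme is required to be oblivious.

\subsection{A covering lemma}

Let $\cK$ be a family of subsets of $[N]$ that is closed under taking subsets. Denote by $P_j$ the fraction of the $j$-subsets of $[N]$ that belong to $\cK$. The sequence $P_j$ is nonincreasing, and a theorem of Bollob\'as and Thomason \cite{Bollobas1987} states that
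\begin{equation}\label{eq:BT}
P_j\ge P_c^{\,j/c},\qquad1\le j\le c\le N.
\end{equation}

If $\cK$ consists of all subsets of a set of size $(1-\phi)N$, then $P_c$ is roughly $(1-\phi)^c$, and a typical set $Q$ enters $\cK$ once a fraction $\phi$ of its elements is deleted. The next lemma says that, for $|Q|$ much smaller than $c$, no family with this value of $P_c$ needs many more deletions. Its proof adapts Marton's coupling method \cite{Marton1986} and is given in the Appendix.

\begin{lemma}\label{lem:cover}
For every $\eps\in(0,1)$ there are $\alpha\in(0,\eps)$ and $c_0>0$ with the following property. Let $0<\phi<1$, let $c$ be an integer with $c_0/\phi\le c\le\alpha N$, and suppose that $P_c\ge(1-\phi)^c$. Then for at least a $1-\eps$ fraction of the sets $Q\subset[N]$ of size $m=\lfloor\alpha c\rfloor$, there is $B\in\cK$ such that
\[
|Q\setminus B|<(1+\eps)\alpha c\phi.
\]
\end{lemma}

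\subsection{Optimal oblivious access of long codes}

For rational $\gamma$, let $\kappa^*(n,k,d,\gamma)$ be the infimum of the overhead of oblivious schemes for $\gamma l$ erasures. The infimum is taken over all fields, all $l$ such that $\gamma l$ is an integer, and all $(n,k,l)$ MDS codes.

\begin{theorem}\label{thm:main}
Consider a sequence of parameters $(n,k,d,\gamma)$ with $\gamma\to0$, along which $\gamma n/s$ and $\gamma d/s$ have a common limit $\nu\in(1,\infty]$. Then
\[
\kappa^*(n,k,d,\gamma)=(1+o(1))\,\psi(\nu)\ln\frac1\gamma,
\]
and this value is attained by linear codes over sufficiently large fields. If $d=n-1$, the codes can be chosen so that, in addition, each helper sends only $(1+o(1))\gamma l/s$ symbols.
\end{theorem}
\begin{proof}
The lower bound is Corollary~\ref{cor:lower}. For the upper bound, fix $\eps\in(0,1)$ and take $\alpha$ from Lemma~\ref{lem:cover}. With $L=\ln(1/\gamma)$, put
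\[
\phi=\frac{1-\eps}{1+2\eps}\cdot\frac s{\gamma n},\qquad
c=\Big\lceil\frac{L}{(1-\eps)\ln\frac1{1-\phi}}\Big\rceil,\qquad
m=\lfloor\alpha c\rfloor,\qquad t=\lceil(1+\eps)\alpha c\phi\rceil.
\]
All estimates below hold far enough along the sequence. There $\gamma n/s>1$, so $\phi<1-\eps$. Since $\psi(1/\phi)=\phi/\ln\frac1{1-\phi}$, we have
\begin{equation}\label{eq:kappa}
\kappa:=\frac{(c+1)s}{\gamma n}\le\frac{1+2\eps}{(1-\eps)^2}\,\psi(1/\phi)L+2.
\end{equation}
In particular, $s(c+1)/n=\kappa\gamma\to0$. Also, $c\phi\ge(1-\phi)L\ge\eps L\to\infty$. Thus $c$ lies in the range required by Lemma~\ref{lem:cover} with $N=n-1$.

Let $(Q_\omega,B_\omega)$ run through all pairs $Q\subset B\subset[n]$ with $|Q|=m+1$ and $|B|=c+1$. We repeat every pair the same number of times, so as to make $e=\gamma l$ an integer. Then $|T(f)|=l(c+1)/n$, which corresponds to the overhead \eqref{eq:kappa}. The number of indices $\omega$ with $f\in Q_\omega$ is
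\[
w=\frac{l(m+1)}{nt}.
\]
Since $c\phi\to\infty$, we have $\alpha c\le m+1\le(1+\eps)\alpha c$ and $(1+\eps)\alpha c\phi\le t\le(1+2\eps)\alpha c\phi$. Therefore
\begin{equation}\label{eq:w}
\frac{e}{1-\eps}\le sw\le\frac{1+2\eps}{1-\eps}\,e.
\end{equation}

We now verify \eqref{eq:hall}. Fix $f$ and a nonempty set $I$ with $|I|\le e$. On the ground set $[n]\setminus\{f\}$, let $\cK$ consist of all subsets of the sets $B_x\setminus\{f\}$, $x\in I$. For a uniformly random position $x$, the set $B_x\setminus\{f\}$ has size $c$ or $c+1$, and it is uniform given its size. As $P_{c+1}\le P_c$, it follows that
\[
|I|\le P_c\,l.
\]
Moreover, as $\omega$ runs through the $w$ indices with $f\in Q_\omega$, the set $Q_\omega\setminus\{f\}$ is uniformly distributed among the $m$-subsets of the ground set. There are two cases.

If $P_c\ge(1-\phi)^c$, then Lemma~\ref{lem:cover} gives $|\Gamma_f(I)|\ge(1-\eps)w$. By \eqref{eq:w}, we get $s|\Gamma_f(I)|\ge e\ge|I|$.

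If $P_c<(1-\phi)^c$, then $P_c^{1-\eps}\le\gamma$ by the choice of $c$. Count only those $\omega$ for which $Q_\omega\setminus\{f\}\in\cK$. By \eqref{eq:w}, \eqref{eq:BT}, and the inequality $m/c\le\eps$,
\[
s|\Gamma_f(I)|\ge swP_m\ge\gamma lP_c^{\eps}\ge lP_c\ge|I|.
\]

So Proposition~\ref{prop:code} yields a code with overhead \eqref{eq:kappa}. For $d=n-1$, its download \eqref{eq:download} equals
\[
w\Big(1+\frac{sm}{n-1}\Big)\le(1+o(1))\,\frac{1+2\eps}{1-\eps}\cdot\frac es.
\]
Finally, $1/\phi\to\nu(1+2\eps)/(1-\eps)$, and $\psi$ is continuous on $(1,\infty]$. Letting $\eps$ tend to zero sufficiently slowly along the sequence proves both claims.
\end{proof}

\noindent{\em Remark:} These codes are linear, so they support intermediate processing as in Proposition~\ref{prop:bw}. For $d=n-1$, their repair bandwidth on every tree is at most $1+o(1)$ times \eqref{eq:tree}.

\section{Concluding remarks}

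The main question that we leave open concerns schemes whose reads depend on the erasure pattern. For $s\ge2$ and $\gamma\le1/2$, Theorem~\ref{thm:short} shows that in long codes they cannot meet the cutset bound, but it does not say by how much they miss it. A stack of Reed--Solomon codes, with the helpers reading the erased positions, has overhead $s$. Hence Corollary~\ref{cor:lower} does not extend to such schemes when $s$ is much smaller than $\ln(1/\gamma)$. We do not know whether a logarithmic overhead is necessary for them when $s$ is large.

Our bounds concern the busiest helper. They do not determine the least total number of symbols read when the helpers may be loaded unequally. It also remains to find $\kappa^*$ for long codes at a fixed value of $\gamma<1$, and to attain Theorem~\ref{thm:main} with explicit codes over small fields.

\appendix[Proof of Lemma \ref{lem:cover}]

For $\lambda,\eta>0$, put
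\[
\alpha=\frac{\lambda}{\exp(\lambda)-1}\cdot\frac{1-\exp(-\eta)}{\eta}.
\]
As $\lambda\to0$ and $\eta\to\infty$, we have $\alpha\to0$ and $\alpha\eta\to1$. Fix $\lambda$ and $\eta$ so that
\begin{equation}\label{eq:alpha}
\alpha<\eps,\qquad\frac1{\eta(1-\alpha)}\le\Big(1+\frac\eps2\Big)\alpha.
\end{equation}
We take $c_0\ge1/\alpha$, so that $m\ge1$. Put $\delta=(1+\eps)\alpha c\phi$, and let $\cB$ be the family of all sets $Q\subset[N]$, of any size, such that $|Q\setminus B|\ge\delta$ for every $B\in\cK$. Suppose that $\cB$ contains more than an $\eps$ fraction of the $m$-sets.

{\em Passing to product measures.} Let $\mu_\rho$ be the law of a random subset of $[N]$ that contains each element independently with probability $\rho$. Put $p=m/N$ and $\theta=c/N$, so that $p\le\alpha\theta$ and $\theta\le\alpha$. We use the fact that if the mean of a binomial distribution is an integer, then it is also a median \cite{Kaas1980}.

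The family $\cB$ is closed under taking supersets, so it contains more than an $\eps$ fraction of the $j$-sets for every $j\ge m$. Hence $\mu_p(\cB)\ge\eps/2$. By \eqref{eq:BT},
\[
\mu_\theta(\cK)\ge\sum_{j=0}^c\binom Nj\big(\theta(1-\phi)\big)^j(1-\theta)^{N-j}
=(1-\theta\phi)^N\Pr\big(\mathrm{Bin}(N,\theta')\le c\big),
\]
where $\theta'=\theta(1-\phi)/(1-\theta\phi)\le\theta$. The last probability is at least $1/2$. Therefore
\begin{equation}\label{eq:measures}
\ln\frac1{\mu_p(\cB)}\le\ln\frac2\eps,\qquad
\ln\frac1{\mu_\theta(\cK)}\le\ln2+\frac{c\phi}{1-\alpha}.
\end{equation}

{\em An inequality for one coordinate.} Let $\kl(a,\rho)$ be the divergence of Bernoulli$(a)$ from Bernoulli$(\rho)$, with natural logarithms. For every real $v$, the variational formula for the divergence gives
\[
\kl(a,\rho)\ge va-\ln\big(1-\rho+\rho\exp(v)\big)\ge va-\rho(\exp(v)-1).
\]
Apply this to $\kl(a,p)$ with $v=\lambda$, and to $\kl(b,\theta)$ with $v=-\eta$. For all $a,b\in[0,1]$ we obtain
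\[
a-b\le\frac{\kl(a,p)}\lambda+\frac{\kl(b,\theta)}\eta+\Big[p\,\frac{\exp(\lambda)-1}\lambda-\theta\,\frac{1-\exp(-\eta)}\eta\Big].
\]
The bracket is nonpositive because $p\le\alpha\theta$. Since divergences are nonnegative, it follows that
\begin{equation}\label{eq:one}
\max\{a-b,0\}\le\frac{\kl(a,p)}\lambda+\frac{\kl(b,\theta)}\eta.
\end{equation}

{\em The coupling.} We generate $Q$ with law $\mu_p(\,\cdot\mid\cB)$ and $B$ with law $\mu_\theta(\,\cdot\mid\cK)$, one element at a time. Let $a_i$ be the probability of $i\in Q$ given $Q\cap[i-1]$ under the first law, and define $b_i$ in the same way for $B$. Draw a new uniform number $\sigma_i\in[0,1]$. Put $i$ in $Q$ if $\sigma_i<a_i$, and put $i$ in $B$ if $\sigma_i<b_i$. Then $Q$ and $B$ have the stated laws, and by the chain rule for the divergence,
\[
\sum_i\EE\kl(a_i,p)=\ln\frac1{\mu_p(\cB)},\qquad
\sum_i\EE\kl(b_i,\theta)=\ln\frac1{\mu_\theta(\cK)}.
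\]
As $Q\in\cB$ and $B\in\cK$, we have $|Q\setminus B|\ge\delta$. Using \eqref{eq:one}, \eqref{eq:measures} and \eqref{eq:alpha} in turn, we conclude that
\[
(1+\eps)\alpha c\phi\le\EE|Q\setminus B|=\sum_i\EE\max\{a_i-b_i,0\}
\le\frac1\lambda\ln\frac2\eps+\frac{\ln2}\eta+\Big(1+\frac\eps2\Big)\alpha c\phi.
\]
This bounds $c\phi$ by a constant that depends only on $\eps$. Choosing $c_0$ larger than that constant gives a contradiction and proves the lemma.

\end{document}
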